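\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\QED}{\hfill$\square$\medskip}
\renewcommand{\abstractname}{Summary}

\title{A Geometric Criterion for Threshold Improvement\\ in the Continuum Model of Spatial Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takeuchi, Tanaka, and Kawabata proved that a continuum model of a scalar coupled chain has no pot-shaped stationary solution when its ends are fixed to the unique global minimizer of the potential. This paper determines the coupling regions on which the same boundary condition works for {\em all} vector-valued systems. On a smooth bounded connected region of dimension $K\geq2$, the uniform solution is the only stationary solution of every such system if and only if the region carries what we call an expanding field. If there is no such field, a single potential in $O(K^2)$ variables has non-uniform stationary solutions along any prescribed sequence of constant coupling strengths. This happens for some simply connected planar regions. On a chain, every even stationary solution is uniform, but a two-component system can have non-uniform local minimizers.
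\end{abstract}

\section{Introduction} \label{sec1}
Spatial coupling raises the belief-propagation (BP) threshold of low-density parity-check codes to the maximum-a-posteriori threshold~\cite{Kudekar11}. To explain why such threshold improvement is so common, Takeuchi, Tanaka, and Kawabata~\cite{Takeuchi12} modeled density evolution (DE) by a gradient system on an interval. Their theorem concerns a scalar state and a constant coupling strength. It excludes pot-shaped stationary solutions when the ends are fixed to the unique global minimizer of the potential.

The theory was then developed for scalar recursions~\cite{Takeuchi15,Kudekar15}, for vector recursions~\cite{Yedla12}, and recently for multi-dimensional coupling~\cite{Kasai26}. These works assume that the recursion preserves an order. Takeuchi, Tanaka, and Kasai~\cite{Takeuchi13} studied the continuum model with vector states and no order. They asserted that the uniform solution is the only stationary solution on a hypercube of any dimension as the coupling strength tends to zero, and that their strategy applies to every smooth connected region. Their argument infers the symmetry of a solution from that of the equation, which is not valid. We show that the conclusion fails for chains and for many smooth regions.

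Sufficient conditions for uniqueness are known in the theory of elliptic equations. Pohozaev's identity~\cite{Pohozaev65,Alikakos12} settles star-shaped regions of dimension at least two. Other vector fields have been used to treat further regions, for harmonic maps~\cite{Chou95,Zhang00} and for supercritical and more general variational problems~\cite{Passaseo93,Schaaf00,Reichel04}. If the potential is absent, Lemaire's theorem~\cite{Lemaire78} gives uniqueness on every simply connected planar region.

We give a condition that is both necessary and sufficient. Sufficiency is Pohozaev's argument, extended to non-smooth fields. The main contribution is necessity, which to our knowledge is new: Whenever that argument is unavailable on a region, there is a potential for which uniqueness is false. One consequence is that Lemaire's theorem does not extend to systems with a non-negative potential vanishing at the boundary value.

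The proof of necessity borrows two ideas. One is the duality between motions and equilibrium stresses, as in Connelly, Demaine, and Rote~\cite{Connelly03}; see also Sullivan's use of the Hahn--Banach theorem~\cite{Sullivan76}. The other is Tao's method for wave systems~\cite{Tao16}, in which one constructs a stress tensor first, realizes it by Nash's embedding theorem, and defines the potential last. The additional difficulty here is that the entire boundary is mapped to one point, at which the potential must be smooth.

Section~\ref{sec2} describes the uncoupled systems, and Section~\ref{sec3} introduces the coupled system and its stress tensor. Section~\ref{sec4} states and proves the criterion, and then applies it to several regions.

\section{Vector Systems without Spatial Coupling} \label{sec2}
\subsection{Density Evolution with Several Parameters}
DE for many graphical models tracks a vector $y_t\in\R^N$ and has the form $y_{t+1}=\nabla\Phi(\nabla\Psi(y_t))$ with scalar functions $\Phi$ and $\Psi$~\cite{Yedla12,Takeuchi13}. Its fixed points are critical points of the potential $y\cdot\nabla\Psi(y)-\Psi(y)-\Phi(\nabla\Psi(y))$. BP is suboptimal when the recursion stops at a local minimizer other than the one with the best performance.

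\subsection{Dynamical System with a General Potential}
Following~\cite{Takeuchi12,Takeuchi13}, we replace the recursion by $dy/dt=-\nabla U(y)$ with an arbitrary smooth potential $U:\R^N\to\R$. Let $y_+$ be the state with the best performance. We consider the regime in which $y_+$ is the unique global minimizer, and normalize $U$ so that
\begin{equation} \label{min}
U(y_+)=0,\qquad U(y)>0\quad\hbox{for $y\neq y_+$.}
\end{equation}
No assumption is made on the other critical points.

\section{Spatially-Coupled System on a General Region} \label{sec3}
Throughout, $\Omega\subset\R^K$ is a bounded connected open set with smooth boundary and outer unit normal $\nu$. The distance from $x$ to $\partial\Omega$ is $d(x)$. Let the coupling function $D(y)$ be a smooth symmetric positive-definite $N\times N$ matrix. The coupled system is
\begin{equation} \label{system}
\frac{\partial y}{\partial t}=-\frac{\delta H}{\delta y},\qquad
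H(y)=\int_\Omega\Big[U(y)+\frac12\sum_{i=1}^K\partial_iy^{T}D(y)\,\partial_iy\Big]dx,
\end{equation}
with $y=y_+$ on $\partial\Omega$. The model of~\cite{Takeuchi12} is the case $N=K=1$. A stationary solution is a map $y\in C^2(\bar\Omega;\R^N)$ that satisfies $\delta H/\delta y=0$ and the boundary condition. If $D$ is a positive scalar constant, the equation reads $D\Delta y=\nabla U(y)$.

For a symmetric $K\times K$ matrix field $g$ and a function $w$, define the stress tensor
\begin{equation} \label{stress}
S(g,w)=\Big(\frac12\tr g+w\Big)I-g.
\end{equation}
For $g_{ij}=\partial_iy^TD(y)\partial_jy$ and $w=U(y)$, differentiation gives Noether's identity
\begin{equation} \label{noether}
(\dv S)_i=\frac{\delta H}{\delta y}\cdot\partial_iy.
\end{equation}

For a vector field $X$ on $\Omega$, possibly a distribution, we write
\[
(EX)_{ij}=\frac12(\partial_iX_j+\partial_jX_i),\qquad \sigma=\dv X,\qquad Q=\sigma I-2EX.
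\]
These quantities have a simple meaning. Suppose that a profile is transported along $-X$. It stays in $\Omega$ if $X\cdot\nu\geq0$. The potential part of $H$ does not increase if $\sigma\geq0$, and the coupling part does not increase if $Q$ is positive semidefinite. A field with these properties shrinks every profile at no cost.

Let $\mathcal R$ be the space of rigid motions, i.e., of fields with $EX=0$. Its dimension is $K(K+1)/2$. We use the following facts on functions of bounded deformation~\cite{Temam80},~\cite[Ch.~II]{Temam85}. If $X$ is a distribution and $EX$ is a finite measure on $\Omega$, then $X\in L^1(\Omega)$ and $X$ has a trace in $L^1(\partial\Omega)$. There is $R\in\mathcal R$ such that
\begin{equation} \label{korn}
\|X-R\|_{L^1(\Omega)}+\|X-R\|_{L^1(\partial\Omega)}\leq C|EX|(\Omega),
\end{equation}
where $C$ depends only on $\Omega$. Moreover, for every symmetric $S\in C^1(\bar\Omega)$,
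\begin{equation} \label{green}
\int_\Omega X\cdot\dv S\,dx+\int_\Omega S:dEX=\int_{\partial\Omega}(S\nu)\cdot X.
\end{equation}
If $w=0$ and $g=p\,\nu\nu^T$ on $\partial\Omega$, then $S(g,w)\nu=-p\nu/2$, and (\ref{green}) becomes the Pohozaev identity
\begin{equation} \label{poho}
-\int_\Omega X\cdot\dv S(g,w)\,dx=\int_\Omega w\,d\sigma+\frac12\int_\Omega g:dQ+\frac12\int_{\partial\Omega}p\,X\cdot\nu.
\end{equation}

\section{Main Result} \label{sec4}
\subsection{The Criterion}
\begin{definition}
Let $K\geq2$. A distributional vector field $X$ on $\Omega$ is admissible if $\sigma\geq0$ and $\xi^TQ\xi\geq0$ for all $\xi\in\R^K$. An admissible field is expanding if, in addition,
\begin{itemize}
\item $\sigma$ is not identically zero, and
\item $X\cdot\nu\geq0$ almost everywhere on $\partial\Omega$.
\end{itemize}
\end{definition}

Lemma~\ref{lem1} below shows that $EX$ is a finite measure for every admissible $X$, so that the trace exists.

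\begin{theorem} \label{th1}
Let $\Omega\subset\R^K$ be smooth, bounded, and connected, with $K\geq2$.
\begin{itemize}
\item[(i)] Suppose that $\Omega$ carries an expanding field. Then, for every $N$, every coupling function, and every potential satisfying (\ref{min}), the only stationary solution is $y\equiv y_+$.
\item[(ii)] Suppose that $\Omega$ carries no expanding field. Let $N=12K^2+40K+2$, and let $D_1,D_2,\ldots$ be any positive numbers. Then there is a smooth potential $U$ on $\R^N$ satisfying (\ref{min}) such that, for every $n$, the system with constant coupling $D_n$ has a non-uniform stationary solution. One can take $U(y)=|y-y_+|^2/2$ near $y_+$ and $U(y)\to\infty$ as $|y|\to\infty$.
\end{itemize}
\end{theorem}

For $K=1$ we have $Q=-\sigma$, so no field can expand a chain. Symmetry takes the place of the field.

\begin{theorem} \label{th2}
Let $\Omega=(-x_{\max},x_{\max})$.
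\begin{itemize}
\item[(i)] Under (\ref{min}), for every $N$ and every coupling function, a stationary solution whose derivative vanishes somewhere is uniform. In particular, all even stationary solutions are uniform, and so are all stationary solutions when $N=1$.
\item[(ii)] Let $N=2$, $y_+=(1,0)$, and $U(y)=25(|y|^2-1)^2+|y-y_+|^2/2$. For every constant $D\in(0,2x_{\max}^2/\pi^2]$, there is a stationary solution that winds once around the origin and is a local minimizer of $H$.
\end{itemize}
\end{theorem}

We first explain what these statements mean for threshold improvement. Theorem~\ref{th2}(i) contains the theorem of~\cite{Takeuchi12}, and rests on the conservation law used there and in~\cite{Takeuchi13}. Theorem~\ref{th1} decides exactly when the conclusion holds with no restriction on the state or on the shape of the solution. Since one may choose $D_n\to0$, the criterion is unchanged if uniqueness is required only for sufficiently weak coupling, with a bound that depends on $U$.

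Uniqueness also determines the dynamics. Let $D$ be a scalar constant, and suppose that $y\cdot\nabla U(y)>0$ for large $|y|$. Large balls in $\R^N$ are then invariant, so a solution of (\ref{system}) with bounded initial data is global and is precompact in $C^1(\bar\Omega)$ for $t\geq1$. Its limit points are stationary by the invariance principle~\cite[Sec.~4.3]{Henry81}. Hence, under (\ref{min}), it converges uniformly to $y_+$ whenever $\Omega$ carries an expanding field. On a chain the same holds for even initial data.

\begin{remark}
Theorem~\ref{th2}(ii) contradicts the uniqueness asserted in~\cite[Theorem~2]{Takeuchi13} for $K=1$. For $\Psi(y)=|y|^2/2$, the boundary-value problem of that paper has constant coupling and potential $\Phi^*(y)-|y|^2/2$, where $\Phi^*$ is the Legendre transform. A small positive multiple of our $U$ has this form, because its Hessian is bounded below.
\end{remark}

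\begin{remark}
The results concern the continuum model, not discrete DE. The potential in Theorem~\ref{th1}(ii) is built for the purpose, and is not claimed to arise from a graphical model. The solutions constructed there have amplitudes that grow with $n$, and we do not claim that they are stable.
\end{remark}

\subsection{Sufficiency and the Chain}
\begin{lemma} \label{lem1}
Let $K\geq2$. There are a compact set $A_0\subset\Omega$ and a constant $C$ such that every admissible $X$ satisfies $|EX|\leq C\sigma$ and $\sigma(\Omega)\leq C\sigma(A_0)<\infty$. Furthermore, either $\sigma=0$ or $\sigma$ is positive on every non-empty open subset of $\Omega$.
\end{lemma}

{\em Proof}: Non-negative distributions are locally finite measures. Since $Q$ is positive semidefinite with $\tr Q=(K-2)\sigma$, and $2EX=\sigma I-Q$, we have $|EX|\leq C\sigma$.

Mollification at scale $\epsilon$ gives a smooth admissible field on $\{d>\epsilon\}$. Let $\Sigma$ be a closed hypersurface in this set, with unit normal $\mathbf n$ and sum of principal curvatures $\kappa$. For the mollified field, $\mathbf n^TQ\mathbf n\geq0$ and the divergence theorem on $\Sigma$ give
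\begin{equation} \label{surface}
\frac12\int_\Sigma\sigma\leq\int_\Sigma\big(\sigma-\mathbf n^T(EX)\mathbf n\big)=\int_\Sigma\kappa\,X\cdot\mathbf n.
\end{equation}

Apply this to spheres centered at $x$. The mass $m(r)$ of the mollified $\sigma$ in the ball of radius $r$ satisfies $m'\leq2(K-1)m/r$, so $m(r)r^{2-2K}$ is non-increasing. Letting $\epsilon\to0$, we find that if $\sigma$ vanishes near $x$, then it vanishes on the ball of radius $d(x)$ about $x$. The largest open set on which $\sigma$ vanishes is therefore closed in $\Omega$. This proves the last assertion.

Next, fix $\delta$ so small that normal coordinates are valid on $\{d\leq\delta\}$ and $\Omega'=\{d>\delta/4\}$ is smooth and connected. Put $A_0=\overline{\Omega'}$. By (\ref{korn}) on $\Omega'$, we may subtract a rigid motion and assume $\|X\|_{L^1(\Omega')}\leq C\sigma(A_0)$. For the field mollified at scale $\epsilon<\delta/4$, let $a(s)$ and $b(s)$ be the integrals of $|X\cdot\nabla d|$ and of $\sigma$ over $\{d=s\}$. Then (\ref{surface}) gives $b\leq Ca$. Along a normal line, $\nabla d$ is constant and the derivative of $X\cdot\nabla d$ is $\nabla d^T(EX)\nabla d$. Hence
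\[
a(s)\leq Ca(t)+C\int_s^tb(r)\,dr\qquad\hbox{for $\epsilon<s<t<\delta$.}
\]
Gronwall's inequality yields $b(s)\leq Ca(t)$, with $C$ independent of $\epsilon$. Integrate over $s\in(\epsilon,\delta/2)$ and $t\in(\delta/2,\delta)$, and let $\epsilon\to0$. We obtain $\sigma(\{0<d<\delta/2\})\leq C\|X\|_{L^1(\Omega')}\leq C\sigma(A_0)$.
\QED

{\em Proof of Theorem~\ref{th1}(i)}: Let $y$ be stationary, and take $g$ and $w$ as in (\ref{noether}). Since $y$ is constant on $\partial\Omega$, we have $w=0$ and $g=p\,\nu\nu^T$ there, with $p\geq0$. For an expanding $X$, the left-hand side of (\ref{poho}) is zero and all three terms on the right are non-negative. Thus $\int U(y)\,d\sigma=0$. By Lemma~\ref{lem1} and continuity, $U(y)\equiv0$, so $y\equiv y_+$.
\QED

{\em Proof of Theorem~\ref{th2}}: (i) By (\ref{noether}), $\frac12y'^TD(y)y'-U(y)$ is constant. It is non-negative at the ends, and equals $-U(y(x_0))$ at a point where $y'(x_0)=0$. Hence $y(x_0)=y_+$. Since $\nabla U(y_+)=0$, uniqueness for the initial-value problem gives $y\equiv y_+$. An even solution has $y'(0)=0$, and for $N=1$ Rolle's theorem provides $x_0$.

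(ii) Let a path traverse the unit circle at constant speed on an interval of length $\pi\sqrt{2D}\leq2x_{\max}$, and rest at $y_+$ elsewhere. Its energy is $2\pi\sqrt{2D}$. On the other hand, a path from $y_+$ to $y_+$ through the origin satisfies
\[
H\geq\int\sqrt{2DU}\,|y'|\,dx\geq2\sqrt{50D}\int_0^1(1-r^2)\,dr=\frac{20}3\sqrt{2D}>2\pi\sqrt{2D}.
\]
Consider the $H^1$ paths with the prescribed ends, energy at most $2\pi\sqrt{2D}$, and winding number one. A minimizing sequence has a subsequence that converges weakly and uniformly. The limit obeys the same energy bound, so it avoids the origin and has winding number one. Nearby paths also have winding number one. Thus the limit is a local minimizer, and hence a smooth stationary solution.
\QED

\subsection{Necessity}
Let $K\geq2$ and $y_+=0$. For a map $u$ into a Euclidean space, write $g(u)_{ij}=\partial_iu\cdot\partial_ju$. Concatenation of components is denoted by $\oplus$, so that $g(u\oplus u')=g(u)+g(u')$. Fix a smooth function $\zeta$ on $[0,\infty)$ that equals one near $0$ and vanishes on $[1,\infty)$.

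The potential will be $|y|^2/2$ near the origin. Accordingly, let $\mathcal L$ be the space of functions $v\in C^\infty(\bar\Omega)$ such that $v=0$ on $\partial\Omega$ and $\Delta v=v$ near $\partial\Omega$. Thus $\mathcal L=G(C_c^\infty(\Omega))$, where $G=(1-\Delta)^{-1}$ with the Dirichlet condition. Put
\[
\pi_v(X)=\int_{\partial\Omega}(\partial_\nu v)^2\,X\cdot\nu.
\]
A map $u$ is called free if the vectors $\partial_iu$ and $\partial_i\partial_ju$ $(i\leq j)$ are linearly independent at every point.

\begin{lemma} \label{lem2}
The normal derivatives of the elements of $\mathcal L$ are dense in $C(\partial\Omega)$. For $n_0=K^2+3K$, there is $u_0=(v_1,\ldots,v_{n_0})\in\mathcal L^{n_0}$ that is free, injective, and nowhere zero in $\Omega$, and such that every admissible $X$ satisfies
\begin{equation} \label{trace}
\|X\cdot\nu\|_{L^1(\partial\Omega)}\leq C\Big(\sigma(\Omega)+\sum_{j=1}^{n_0}|\pi_{v_j}(X)|\Big).
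\end{equation}
\end{lemma}

{\em Proof}: Every smooth function on $\partial\Omega$ is the normal derivative of a smooth $v$ vanishing on $\partial\Omega$. Approximate $(1-\Delta)v$ in $L^r$, $K<r<\infty$, by $f_k\in C_c^\infty(\Omega)$. Then $Gf_k\to v$ in $W^{2,r}$, and hence in $C^1(\bar\Omega)$. This proves the density.

Consider the three families of functionals
\[
\mu(v)=\sum_{i\leq j}a_{ij}\partial_i\partial_jv(x)+\sum_ib_i\partial_iv(x),\qquad \mu(v)=v(x)-v(x'),\qquad \mu(v)=v(x),
\]
where $x,x'\in\Omega$, $x\neq x'$, and $(a,b)$ is a unit vector. Their parameter manifolds have dimension less than $n_1=K(K+5)/2$. A map is free, injective, and nowhere zero exactly when none of these functionals annihilates all its components.

Fix a closed ball $B\subset\Omega$, and let $\mathcal F$ be the Fr\'echet space of smooth functions supported in $B$. We claim that no $\mu$ vanishes on $G\mathcal F$. Otherwise, the distribution $\tau(f)=\mu(Gf)$ vanishes in the interior of $B$. It solves $(1-\Delta)\tau=\mu$, so it is analytic off the finite support of $\mu$. The complement of that support is connected because $K\geq2$, so $\tau$ vanishes on it. Near a point $x$ of the support, we therefore have $\mu=(1-\Delta)P(\partial)\delta_x$ for a non-zero polynomial $P$. As $\mu$ has order at most two, $P$ is constant. Then $\mu$ has both a second-order and a zeroth-order term, which is false in all three families.

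Take a compact set of parameters. The set of $(f_j)\in\mathcal F^{n_1}$ for which $(\mu(Gf_j))_j\neq0$ at all these parameters is open. To see that it is dense, use the claim to choose $e_1,\ldots,e_k\in\mathcal F$ such that $(\mu(Ge_l))_l\neq0$ on a neighborhood of the compact set. The equations
\[
\mu\Big(G\Big(f_j+\sum_lc_{jl}e_l\Big)\Big)=0,\qquad j=1,\ldots,n_1,
\]
have full rank in $c$. They define a manifold of pairs $(\mu,c)$ of dimension less than $n_1k$, whose projection to the $c$-space has measure zero. This proves density. By Baire's theorem, some element of $\mathcal L^{n_1}$ is free, injective, and nowhere zero in $\Omega$.

By the first assertion, the common kernel of the functionals $\pi_v$ on $\mathcal R$ is $\{R:R\cdot\nu=0\}$. Already $K(K+1)/2$ of them have this common kernel. Append the corresponding functions $v$, which gives $n_0$ components. Then (\ref{trace}) holds on the finite-dimensional space $\mathcal R$. It follows for all admissible fields from (\ref{korn}) and Lemma~\ref{lem1}.
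\QED

The next lemma changes $g(u_0)$ without changing $u_0$ near the boundary. It uses Nash's linearization at a free map, and his theorem that a compact smooth Riemannian $K$-manifold has a smooth isometric embedding into $\R^q$ with $q=K(3K+11)/2$~\cite{Nash56}.

\begin{lemma} \label{lem3}
For every compact $A\subset\Omega$ there is $\epsilon_A>0$ with the following property. If $\gamma$ is a smooth symmetric matrix field supported in $A$ and $\gamma\succeq-\epsilon_AI$, then there is a smooth $\tilde u:\bar\Omega\to\R^{n_0+2q}$ such that $g(\tilde u)=g(u_0)+\gamma$, and $\tilde u=u_0\oplus0$ near $\partial\Omega$.
\end{lemma}

{\em Proof}: Choose $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $A$. Put $\chi=\eta^3$ and
\[
\beta=\nabla\chi\nabla\chi^T+\chi^2I=\eta^4\big(9\nabla\eta\nabla\eta^T+\eta^2I\big).
\]
Since $u_0$ is free, the linear equations $z\cdot\partial_iu_0=0$ and $2z\cdot\partial_i\partial_ju_0=\beta_{ij}$ are solvable at each point. Their least-norm solution has the form $z=\eta^4z_1$ with $z_1$ smooth and compactly supported. Hence $g(z)=\chi^2h_1$ with $h_1$ smooth and compactly supported. Differentiating $z\cdot\partial_ju_0=0$ gives $\partial_iz\cdot\partial_ju_0=-\beta_{ij}/2$, so
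\[
g(u_0+\epsilon z)=g(u_0)-\epsilon\beta+\epsilon^2\chi^2h_1.
\]
Fix $\epsilon>0$ with $\epsilon h_1\preceq I/2$, and let $\epsilon_A=\epsilon/4$. Then $h=I-\epsilon h_1+\gamma/\epsilon$ is a Riemannian metric equal to $I$ outside a compact set. Regard it as a metric on a large torus. Nash's theorem gives $\psi:\bar\Omega\to\R^q$ with $g(\psi)=h$. The map
\[
\phi=q^{-1/2}\big(\cos(\sqrt q\,\psi_l),\ \sin(\sqrt q\,\psi_l)\big)_{l=1}^q
\]
satisfies $|\phi|=1$ and $g(\phi)=h$. Thus $g(\chi\phi)=\nabla\chi\nabla\chi^T+\chi^2h$. Since $\chi^2\gamma=\gamma$, we can take $\tilde u=(u_0+\epsilon z)\oplus\sqrt\epsilon\,\chi\phi$.
\QED

Let $\mathcal G\subset\mathcal L$ contain $v_1,\ldots,v_{n_0}$. A {\em $\mathcal G$-pair} $(u,w)$ consists of a smooth map $u$ on $\bar\Omega$, with any finite number of components, and a smooth function $w\geq0$. We require that, in a neighborhood of $\partial\Omega$, $w=|u|^2/2$ and each component of $u$ is a constant multiple, possibly zero, of an element of $\mathcal G$. The force of the pair is $F(u,w)=\dv S(g(u),w)$, that is,
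\begin{equation} \label{force}
F(u,w)_i=\partial_iw-\Delta u\cdot\partial_iu.
\end{equation}
It belongs to $\mathcal V=C_c^\infty(\Omega;\R^K)$. Put $w_0=|u_0|^2/2$ and $F_0=F(u_0,w_0)$.

\begin{lemma} \label{lem4}
At least one of the following holds.
\begin{itemize}
\item[(A)] There is a $\mathcal G$-pair with force $-F_0$.
\item[(B)] There is an admissible $X$ such that the numbers $\sigma(\Omega)$ and $\pi_v(X)$, $v\in\mathcal G$, are non-negative and not all zero.
\end{itemize}
\end{lemma}

{\em Proof}: The forces of $\mathcal G$-pairs form a convex cone $\mathcal C\subset\mathcal V$, as the operations $(u\oplus u',w+w')$ and $(tu,t^2w)$ show. Let $T$ be a smooth symmetric field supported in a compact $A\subset\Omega$. Apply Lemma~\ref{lem3} with $\gamma=-T$, and take $w=w_0+\frac12\tr T$. This adds $T$ to the stress. Since $w_0>0$ on $A$, there is $c_A>0$ such that
\begin{equation} \label{core}
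F_0+\dv T\in\mathcal C\qquad\hbox{whenever $\|T\|_\infty\leq c_A$.}
\end{equation}

Let $\mathcal V_0\subset\mathcal V$ be the space of fields that are $L^2$-orthogonal to $\mathcal R$. We recall why every $F\in\mathcal V_0$ has the form $\dv T$. Let $F$ be supported in a smooth connected $\Omega'\Subset\Omega$. By Bogovskii's theorem~\cite[Sec.~III.3]{Galdi11}, each $f\in C_c^\infty(\Omega')$ with zero integral is the divergence of a field in $C_c^\infty(\Omega')$, whose $H^{k+1}$ norm can be bounded by $C\|f\|_{H^k}$ for any given $k$. With summation over repeated indices, write $F_i=\partial_jY_{ij}$. Orthogonality to rotations gives $\int(Y_{ij}-Y_{ji})=0$. Hence $Y_{ij}-Y_{ji}=2\partial_lZ_{ijl}$ with $Z_{ijl}=-Z_{jil}$. Then
\[
T_{ij}=Y_{ij}-\partial_l(Z_{ijl}-Z_{ilj}-Z_{jli})
\]
is symmetric, and $\dv T=F$ because the bracket is antisymmetric in $j,l$. Moreover, $T$ is supported in $\Omega'$, and $\|T\|_\infty\leq C_{\Omega'}\|F\|_{H^K}$.

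Thus the linear span $\mathcal W$ of $\mathcal C$ contains $\mathcal V_0$, which has finite codimension. Choose $F_1,\ldots,F_m\in\mathcal C$ spanning $\mathcal W/\mathcal V_0$, and put $F_*=F_0+F_1+\cdots+F_m$. Every $F\in\mathcal W$ can be written as $\dv T+\sum_jc_jF_j$. For small $t>0$, (\ref{core}) gives
\[
F_*+tF=(F_0+t\dv T)+\sum_{j=1}^m(1+tc_j)F_j\in\mathcal C.
\]
Hence $\mathcal W=\R F_*+\mathcal C$.

If $-F_*\in\mathcal C$, then $-F_0\in\mathcal C$, and (A) holds. Otherwise, the functional $tF_*\mapsto t$ is well defined and non-negative on $\mathcal C\cap\R F_*$. By the M.~Riesz extension theorem, it extends to a linear functional $\ell$ on $\mathcal W$ with $\ell\geq0$ on $\mathcal C$ and $\ell(F_*)=1$. Extend $\ell$ linearly to $\mathcal V$. By (\ref{core}), $|\ell(\dv T)|\leq\|T\|_\infty/c_A$ for $T$ supported in $A$. Therefore $|\ell(F)|\leq C_{\Omega'}\|F\|_{H^K}$ for $F\in\mathcal V_0$ supported in $\Omega'$. Since $\mathcal V_0$ is defined by finitely many continuous linear conditions, $\ell$ is a distribution. Write $\ell(F)=-\langle X,F\rangle$.

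For a compactly supported pair, we have
\[
0\leq\ell(F(u,w))=\langle\sigma,w\rangle+\frac12\langle Q,g(u)\rangle.
\]
Taking $u=0$ gives $\sigma\geq0$. Next take $w=0$ and $u=\lambda^{-1}a\,(\cos(\lambda\xi\cdot x),\sin(\lambda\xi\cdot x))$, with $a\in C_c^\infty(\Omega)$. Then $g(u)=a^2\xi\xi^T+\lambda^{-2}\nabla a\nabla a^T$. Letting $\lambda\to\infty$ gives $\langle\xi^TQ\xi,a^2\rangle\geq0$. Since mollifiers can be chosen to be squares, $\xi^TQ\xi\geq0$. Thus $X$ is admissible, and by Lemma~\ref{lem1} we may use (\ref{poho}).

For $v\in\mathcal G$, let $v^\delta=\zeta(d/\delta)v$. Since $|v|\leq Cd$, the gradients of $v^\delta$ are uniformly bounded. Apply (\ref{poho}) to the $\mathcal G$-pair $(v^\delta,(v^\delta)^2/2)$. The left-hand side is non-negative. The two integrals over $\Omega$ are bounded by $C\sigma(\{0<d\leq\delta\})$, which tends to zero with $\delta$. Hence $\pi_v(X)\geq0$. Finally, if $\sigma(\Omega)$ and all $\pi_v(X)$ were zero, (\ref{poho}) would give $\ell=0$ on $\mathcal C$, contrary to $\ell(F_*)=1$. So (B) holds.
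\QED

{\em Proof of Theorem~\ref{th1}(ii)}: We use Lemma~\ref{lem4} twice, first to find a stress in equilibrium and then to bound the number of components.

{\em Step 1: An equilibrium.} Take $\mathcal G=\mathcal L$, and suppose that (B) holds. The density in Lemma~\ref{lem2} gives $X\cdot\nu\geq0$. By (\ref{green}) with $S=I$, we have $\sigma(\Omega)=\int_{\partial\Omega}X\cdot\nu$. If this were zero, all the numbers in (B) would vanish. Hence $X$ is expanding, contrary to the hypothesis. So there is an $\mathcal L$-pair $(u',w')$ with force $-F_0$.

Put $p'=|\partial_\nu u'|^2$. Apply (\ref{poho}) to $(u_0\oplus u',w_0+w')$, whose force is zero. By Lemma~\ref{lem1} and $\min_{A_0}w_0>0$, there is $c>0$ such that every admissible $X$ satisfies
\begin{equation} \label{strict}
c\,\sigma(\Omega)+\sum_{j=1}^{n_0}\pi_{v_j}(X)+\int_{\partial\Omega}p'\,X\cdot\nu\leq0.
\end{equation}

{\em Step 2: The number of components.} Choose $v_0\in\mathcal L$ with $|(\partial_\nu v_0)^2-p'|\leq\epsilon$ on $\partial\Omega$, and take $\mathcal G=\{v_0,v_1,\ldots,v_{n_0}\}$. By (\ref{strict}) and (\ref{trace}), a field as in (B) would satisfy
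\[
c\,\sigma(\Omega)+\sum_{j=0}^{n_0}\pi_{v_j}(X)\leq C\epsilon\Big(\sigma(\Omega)+\sum_{j=1}^{n_0}\pi_{v_j}(X)\Big).
\]
This is impossible for small $\epsilon$. Hence there is a $\mathcal G$-pair $(u_1,w_1)$ with force $-F_0$.

Near $\partial\Omega$, the map $u_1$ takes values in a subspace of dimension at most $n_0+1$. After adding zero components if necessary and applying an orthogonal transformation, we have $u_1=u_2\oplus u_3$, where $u_2\in\mathcal L^{n_0+1}$ and $u_3$ is compactly supported. Let $\tilde u$ be given by Lemma~\ref{lem3} with $\gamma=2g(u_3)\succeq0$. Put
\[
u=\frac{u_0}{\sqrt2}\oplus\frac{\tilde u}{\sqrt2}\oplus u_2,\qquad w=w_0+w_1.
\]
Then $g(u)=g(u_0)+g(u_1)$, so $(u,w)$ is an $\mathcal L$-pair with zero force. The map $u$ is an injective immersion that does not vanish in $\Omega$, and $w>0$ in $\Omega$. The number of components is $3n_0+2q+1=6K^2+20K+1=N/2$.

{\em Step 3: A potential for one coupling strength.} The dilated region $\Omega/\sqrt{D_n}$ also has no expanding field. Apply Steps 1 and 2 to it, and scale back to $\Omega$. Replace the resulting map $u$ by $\cos(1/n)u\oplus\sin(1/n)u$, which takes values in the subspace
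\[
P_n=\{\cos(1/n)z\oplus\sin(1/n)z:z\in\R^{N/2}\}\subset\R^N.
\]
By (\ref{force}), we now have
\begin{equation} \label{balance}
\partial_iw=D_n\Delta u\cdot\partial_iu\quad\hbox{in $\Omega$},
\end{equation}
while $D_n\Delta u=u$ and $w=|u|^2/2$ near $\partial\Omega$. Define
\[
a=\log\frac{2w}{|u|^2},\qquad b=\frac{D_n\Delta u}{w}-\frac{2u}{|u|^2}.
\]
Both are smooth and compactly supported in $\Omega$, and (\ref{balance}) says that $\partial_ia=b\cdot\partial_iu$.

Since $u=0$ on $\partial\Omega$, the map $u$ is a proper embedding of $\Omega$ into $\R^N\setminus\{0\}$. On a tubular neighborhood of its image, put
\[
V_n(u(x)+\omega)=\zeta(|\omega|/r)\,\big(a(x)+b(x)\cdot\omega\big),
\]
where $\omega$ is normal to the image at $u(x)$. For small $r$, extension by zero gives $V_n\in C_c^\infty(\R^N\setminus\{0\})$. We have $V_n(u)=a$. We also have $\nabla V_n(u)=b$, by construction in the normal directions and by $\partial_ia=b\cdot\partial_iu$ in the tangential ones. Hence $U_n(y)=\frac12|y|^2e^{V_n(y)}$ satisfies
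\[
U_n(u)=w,\qquad \nabla U_n(u)=w\Big(\frac{2u}{|u|^2}+b\Big)=D_n\Delta u.
\]
Thus $u$ is a non-uniform stationary solution for $U_n$ and $D_n$.

{\em Step 4: One potential for all $n$.} The closure of $\bigcup_{m\neq n}P_m$ meets $P_n$ only at the origin. By decreasing $r$, we may assume that the support of $V_n$ is disjoint from every $P_m$ with $m\neq n$. This property and the stationary equation are preserved when $u$ and $V_n$ are replaced by $\lambda_nu$ and $V_n(\cdot/\lambda_n)$. Choose the $\lambda_n$ successively, so large that the supports lie in disjoint spherical shells tending to infinity, and $U_n(y)\geq|y|$ on the support of $V_n$. Then
\[
U(y)=\frac12|y|^2\exp\Big(\sum_nV_n(y)\Big)
\]
is smooth and satisfies (\ref{min}). It equals $|y|^2/2$ near the origin and tends to infinity with $|y|$. On $P_n$ we have $\nabla U=\nabla U_n$. Hence the $n$th map is a stationary solution for $U$ and $D_n$.
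\QED

\subsection{Regions with and without Expanding Fields}
Which regions pass the test? A region that is star-shaped about $x_0$ carries the field $X=x-x_0$. For $K\geq4$, the solid torus of points within distance $1/2$ of a unit circle also passes. As in~\cite{Passaseo93}, take $X(x)$ to be $x$ minus the nearest point of the circle. Then $EX$ has the eigenvalue $1$ with multiplicity $K-1$, and one further eigenvalue in $(-1,1)$. Hence $\sigma\geq2$ and $Q\succeq0$.

A region with disconnected boundary always fails. Let $\theta$ minimize $\int_\Omega(\frac12|\nabla\theta|^2+1-\cos\theta)\,dx$, with boundary value $0$ on one component and $2\pi$ on the others. Near the unit circle in $\R^2=\mathbb C$, let $D(y)=|y|^{-2}I$ and $U(y)=(\log|y|)^2+1-\cos(\arg y)$, and extend both smoothly and positively. In the coordinates $(\log|y|,\arg y)$ the coupling is constant, so $y=e^{i\theta}$ is a non-uniform stationary solution with $y_+=1$. By Theorem~\ref{th1}(i), there is no expanding field.

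Finally, a region can fail even if it is diffeomorphic to a disc. Write $B(z,r)$ for the open disc in $\mathbb C$ with center $z$ and radius $r$.

\begin{proposition} \label{prop}
Let $L$ exceed a sufficiently large absolute constant, and put $a=L+1/2$. Suppose that $\Omega\subset\mathbb C$ contains $B(0,L)$ and $B(\pm a,1)$, and that $\partial\Omega$ contains the two arcs $\{\pm(a+e^{i\theta}):|\theta|\leq2\pi/3\}$. Then $\Omega$ carries no expanding field.
\end{proposition}

Rounding the four corners of the union of the three discs gives a smooth simply connected region of this kind. Theorem~\ref{th1}(ii) applies to it, in contrast with Lemaire's theorem for $U\equiv0$.

\medskip
{\em Proof of Proposition~\ref{prop}}: Suppose that $X$ is expanding. For $K=2$ we have $\tr Q=0$, so $Q=0$. These are the Cauchy--Riemann equations. Thus $X$ is holomorphic, and $h=\operatorname{Re}X'=\sigma/2$ is a positive harmonic function.

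Write $X(a+z)=\sum_{n\geq0}c_nz^n$ for $|z|<1$. Carath\'eodory's inequality for $X'$ gives $n|c_n|\leq2h(a)$ for $n\geq2$. Hence $X$ has radial limits in $L^2$ on $\partial B(a,1)$, which give its trace on the arc. There the boundary condition reads
\[
0\leq\operatorname{Re}(c_0e^{-i\theta})+h(a)+\operatorname{Re}\sum_{n\geq2}c_ne^{i(n-1)\theta}.
\]
Integrate over $\pi/2\leq|\theta|\leq2\pi/3$. The first term contributes $-(2-\sqrt3)\operatorname{Re}c_0$, and the $L^2$ norm of the series is at most an absolute constant times $h(a)$. Hence $\operatorname{Re}X(a)\leq C_1h(a)$ with an absolute constant $C_1$. The same argument applies to $-X(-z)$, so
\begin{equation} \label{upper}
\int_{-a}^ah(x)\,dx=\operatorname{Re}X(a)-\operatorname{Re}X(-a)\leq C_1\big(h(a)+h(-a)\big).
\end{equation}

On the other hand, Harnack's inequality in $B(a,1)$ gives $h(L-1/4)\geq h(a)/7$. Its differential form in $B(0,L)$ is $|(\log h)'(x)|\leq2L/(L^2-x^2)$, so $h(x)(L-x)/(L+x)$ is non-increasing. Therefore
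\[
h(x)\geq\frac{h(a)}{56(L-x)}\qquad\hbox{for $0\leq x\leq L-1/4$,}
\]
and likewise on the negative axis. The integral in (\ref{upper}) is thus at least $(h(a)+h(-a))\log(4L)/56$. This contradicts (\ref{upper}) when $\log(4L)>56C_1$.
\QED

\end{document}
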